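# Where p-voltages Are Flat: Sharp Bounds on Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bridle and Zhu showed that for $1<p<d/(d-1)$, the $p$-voltages of a geometric graph drop appreciably across certain large regions containing a labeled vertex. We determine this drop, up to constant factors, for every region containing a label, whatever its size or shape and whatever the degree of the graph. For regions without a label, the answer depends on the dimension. In the plane, every disc above a vanishing scale carries a polynomial drop, and the voltages satisfy a margin condition. In every dimension $d\ge3$, there is a density bounded above and below for which the voltages of the standard $\epsilon$-graph converge to $1/2$ everywhere outside an arbitrarily thin tube.

## 1. INTRODUCTION

Laplacian Regularization [1] labels a graph by treating it as an electric circuit. With few labels and much unlabeled data, the voltages are nearly constant apart from spikes at the labels [2]. The $p$-electric networks of [3, 4] counter this by changing the energy so that current spreads less readily.

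Bridle and Zhu [5] studied the resulting $p$-voltages for $1<p<d/(d-1)$. They excluded spikes when the degrees are subpolynomial. Their main result, Theorem 3.6 of [5], concerns a "substantial" region $M$. This is a superlevel or sublevel set that contains a macroscopic ball around a label and a fraction $c$ of the slices between the labels. The theorem bounds the share $V_M/V$ of the voltage drop in $M$ from below by $c$. Since the proof compares quantities known only up to $\Theta(\cdot)$, we read this bound up to a constant factor. They interpreted the theorem as excluding large areas of constant voltage.

Later work addressed continuum limits. Following El Alaoui et al. [6], Slepčev and Thorpe [7] considered samples from a continuous density and connection radii $r$ above the connectivity scale. With $q=p/(p-1)$, they proved convergence to a weighted $q$-harmonic function if $nr^q\to0$, and subsequential convergence to a constant if $nr^q\to\infty$. Calder [8] proved consistency and Hölder estimates for the different, game-theoretic operator. These results give no lower bound on the $p$-voltage drop across a shrinking region. They also do not decide whether the limit is flat away from the labels.

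We make three contributions. First, with $\alpha=1-(d-1)(p-1)\in(0,1)$, we prove that every set $M$ containing a label and another vertex satisfies
$$\frac{V_M}{V}\asymp\frac{\kappa+(\operatorname{diam}M)^\alpha}{\kappa+1},\qquad \kappa\asymp(nr^q)^{p-1}.$$
This is a finite-sample statement about deterministic graphs (Theorem 3.4). Second, for $d=2$ we remove the requirement that $M$ contain a label, and we bound the number of vertices near any given voltage (Theorem 3.8). Third, for $d\ge3$ we show that this requirement cannot be removed. The solution can be flat on almost all of the data even though it has no spikes (Theorem 3.13). So the interpretation in [5] does not follow from the geometric assumptions on the graph.

Several ideas are borrowed. The exponent $\alpha$ is that of the $q$-harmonic fundamental solution, and our energy estimates follow the Caccioppoli–Moser method, developed for bounded-degree graphs in [9]. The planar argument uses the principle that superlevel and sublevel sets cannot cross, as Bou-Rabee, Cooperman and Ganguly [10] do for harmonic functions on planar graphs. Our equation is nonlinear and our graphs need not be planar; see [11] for planar continuum results. The counterexample adapts the mode switching of Pliś and Miller [12, 13]. Martio [14] gave earlier quasilinear counterexamples to unique continuation, and Jeznach [15] discusses the linear case with a scalar coefficient. To obtain a scalar weight we use lamination and the Baire category method [16].

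## 2. BACKGROUND

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and fix distinct $s,t\in\Omega$. Throughout,
$$1<p<\frac d{d-1},\qquad q=\frac p{p-1}>d,\qquad \alpha=\frac{q-d}{q-1}.$$
Let $G=(X,E)$ be an unweighted graph on $n$ points of $\Omega$, including $s$ and $t$. Write $X^\circ=X\setminus\{s,t\}$ and $X^\circ(z,\rho)=X^\circ\cap B(z,\rho)$. We use the geometric assumptions of [3, 5] in the following form, with $\tau,\Lambda\ge1$.

* **(G1)** Distinct vertices at distance at most $r$ are adjacent, and adjacent vertices are at distance at most $\Lambda r$.
* **(G2)** $\tau\le|X^\circ(z,r/4)|\le\Lambda\tau$ for every $z\in\Omega$.

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,p,\Lambda,\Omega,s,t$. We assume that $r$ is smaller than such a constant. Then $G$ is connected, its degrees are $\asymp\tau$, and $n\asymp\tau r^{-d}$.

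Let $v$ be the $p$-voltages for a unit current from $s$ to $t$. With $\phi(a)=|a|^{q-2}a$, the current from $x$ to $y$ is $i_{xy}=\phi(v_x-v_y)$ [4, 5]. Conservation of current says that
$$\sum_{xy\in E}\phi(v_x-v_y)(g_x-g_y)=g_s-g_t\qquad\text{for all }g:X\to\mathbb R.\tag{1}$$
Put $V=v_s-v_t=R_p(s,t)$ and $V_M=\max_Mv-\min_Mv$. Let $\mathcal E_M(g)$ be the sum of $|g_x-g_y|^q$ over edges with both ends in $M$. The algorithm thresholds $v_C=(v-v_t)/V$ at $1/2$. This function minimizes $\mathcal E_X$ subject to the values $1$ at $s$ and $0$ at $t$.

Two voltage scales will appear, one for the spike and one for the bulk:
$$S=\tau^{1-p},\qquad D=\tau^{2(1-p)}r^{-\alpha},\qquad \kappa=S/D\asymp(nr^q)^{p-1}.$$
Note that $D^{q-1}=\tau^{-2}r^{d-q}$ and $Dr^\alpha=S^2\le S$.

If $\rho\ge r$ and $\eta$ is $O(1/\rho)$-Lipschitz with support in a ball of radius $O(\rho)$, counting edges gives
$$\mathcal E_X(\eta)\lesssim\tau^2(\rho/r)^{d-q}=(D\rho^\alpha)^{1-q}.\tag{2}$$

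Lemma A.1 associates to $g:X^\circ\to\mathbb R$ a smooth function $\tilde g$ on $\Omega$. The value $\tilde g(z)$ is an average of $g$ over $X^\circ(z,r/2)$ with weights at most $1/\tau$. If $U\subset\Omega$ is a ball, or an annulus of fixed proportions, of radius $\rho$, then
$$(\operatorname{osc}_U\tilde g)^q\lesssim(D\rho^\alpha)^{q-1}\,\mathcal E_{X^\circ\cap U'}(g),\tag{3}$$
where $U'$ is the $r$-neighborhood of $U$. For any $z\in\Omega$ and $\rho\ge r$, (3) also holds with $U=\Omega\cap B(z,\rho)$ and $U'=B(z,C\rho)$.

## 3. THEORETICAL RESULTS

### 3.1 p-Voltages Follow a Power Law Around Each Label

We begin with a maximum principle and an extension of Lemma 3.4 of [5] to arbitrary sets.

**LEMMA 3.1.** *(i) Each vertex $x$ is joined to $s$ by a path on which $v\ge v_x$, and to $t$ by a path on which $v\le v_x$. (ii) $\mathcal E_M(v)\le V_M$ for every nonempty $M\subset X$.*

**PROOF.** (i) Let $A$ be the component of $x$ in $\{v\ge v_x\}$. If $s\notin A$, then $g=1_A$ makes the left side of (1) positive and the right side nonpositive. The claim for $t$ is symmetric.

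(ii) In (1), take $g$ to be $v$ truncated to $[\min_Mv,\max_Mv]$. All terms are nonnegative, the edges inside $M$ contribute $\mathcal E_M(v)$, and $g_s-g_t\le V_M$. $\square$

Let $s^*$ be a neighbor of $s$ with the largest voltage. By (i), it maximizes $v$ on $X\setminus\{s\}$. The currents leaving $s$ are nonnegative and sum to one, so $0\le i_{ss^*}\le1/\tau$.

**LEMMA 3.2.** *For all $x,y\in X^\circ$, $\ |v_x-v_y|\lesssim D(|x-y|+r)^\alpha$.*

**PROOF.** We first compare $v_x$ with $b=\tilde v(x)$. Put
$$m^q=\tau^{-1}\sum_{y\in X^\circ(x,4\Lambda r)}|v_y-b|^q.$$
Jensen's inequality gives $|v_y-\tilde v(y)|^q\le\tau^{-1}\sum_{y'\in X^\circ(y,r/2)}|v_y-v_{y'}|^q$. Together with (3) at scale $4\Lambda r$, this yields $m^q\lesssim\tau^{-2}\mathcal E_{X^\circ(x,Cr)}(v)$.

Let $x'=s^*$ if $x$ is adjacent to $s$, and $x'=x$ otherwise. Then $v_x\le v_{x'}$ and
$$\sum_y\phi(v_{x'}-v_y)\le1/\tau,$$
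where $y$ runs over $x'$ and its neighbors in $X^\circ$. There are at least $\tau$ terms. For $a\ge0$ and real $a'$, we have $\phi(a-a')\ge(a/2)^{q-1}-2|a'|^{q-1}$. Hence $(v_{x'}-b)_+^{q-1}\lesssim m^{q-1}+\tau^{-2}$. The same argument for $-v$, with $s$ and $t$ exchanged, gives
$$|v_x-\tilde v(x)|\lesssim\big(\tau^{-2}\mathcal E_{X^\circ(x,Cr)}(v)\big)^{1/q}+Dr^\alpha.\tag{4}$$

Let $N<\infty$ be the supremum of $V_{X^\circ(z,\rho)}/(D\rho^\alpha)$ over $z\in\Omega$ and $\rho\ge r$. By Lemma 3.1(ii), $\mathcal E_{X^\circ(z,C\rho)}(v)\lesssim ND\rho^\alpha$. Substituting this into (3) and (4) gives $N\lesssim N^{1/q}+1$. Thus $N\lesssim1$. $\square$

**LEMMA 3.3.** *There is a constant $K_0$ such that $v_{s^*}-v_x\gtrsim D|x-s|^\alpha$ whenever $|x-s|\ge K_0r$.*

**PROOF.** Put $w=v_{s^*}-v$, which is nonnegative off $s$. Let $\rho_0=\operatorname{dist}(s,\partial\Omega\cup\{t\})/10$ and $K_0r\le\rho\le\rho_0$.

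Test (1) with a cutoff equal to $1$ on $B(s,\rho/4)$ and $0$ outside $B(s,\rho/2)$. Only edges inside $X^\circ(s,\rho)$ contribute, so Hölder's inequality and (2) give
$$1\lesssim\mathcal E_{X^\circ(s,\rho)}(v)^{1/p}(D\rho^\alpha)^{-1/p}.$$
By Lemma 3.1(ii), some $x_1\in X^\circ(s,\rho)$ has $w_{x_1}\gtrsim D\rho^\alpha$. For large $K_0$, Lemma 3.2 forces $|x_1-s|\ge c_1\rho$, with $c_1$ independent of $K_0$.

We spread this bound over the annulus $U=\{c_1\rho/2<|z-s|<2\rho\}$. Set $g=w+Dr^\alpha$. By Lemma 3.2, $g_x\asymp g_y$ for adjacent $x,y\in X^\circ$. Take a cutoff $\eta$ equal to $1$ on $U'$ and supported in $\{c_1\rho/4\le|z-s|\le4\rho\}$, and test (1) with $\eta^qg^{1-q}$. The right side is zero.

For an edge with $g_x\ge g_y$, write $\ell=\log(g_x/g_y)$ and $\bar\eta=\max(\eta_x,\eta_y)$. Its term in (1) is
$$\phi(g_x-g_y)\big(\eta_y^qg_y^{1-q}-\eta_x^qg_x^{1-q}\big)\ge c\,\bar\eta^q\ell^q-C(\bar\eta\ell)^{q-1}|\eta_x-\eta_y|.$$
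Here we used $\eta_y^q\ge\bar\eta^q-q\bar\eta^{q-1}|\eta_x-\eta_y|$. Summing and applying Hölder's inequality,
$$\mathcal E_{X^\circ\cap U'}(\log g)\lesssim\mathcal E_X(\eta)\lesssim(D\rho^\alpha)^{1-q}.$$
By (3), the smoothing of $\log g$ has oscillation $O(1)$ on $U$. At vertices it differs from $\log g$ by $O(1)$. Therefore $g\gtrsim D\rho^\alpha$ on $X\cap U$, and the same holds for $w$ if $K_0$ is large.

Given $x$, take $\rho=\min(|x-s|,\rho_0)\asymp|x-s|$. The path of Lemma 3.1(i) from $x$ to $s$ has a vertex in $U$, so $w_x\gtrsim D\rho^\alpha$. $\square$

These two lemmas give the sharp form of the main theorem of [5].

**THEOREM 3.4.** *Assume (G1) and (G2). The following statements hold, as do their analogues at $t$.*

*(i) For every vertex $x\ne s$, $\ v_s-v_x\asymp S+D|x-s|^\alpha$.*

*(ii) For every $M\subset X$ containing $s$ and another vertex,*
$$\frac{V_M}V\asymp\frac{\kappa+(\operatorname{diam}M)^\alpha}{\kappa+1}.$$

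*(iii) There is a constant $K$ such that $v_y-v_x\asymp D|x-s|^\alpha$ for all $x,y\in X^\circ$ with $|x-s|\ge K(|y-s|+r)$.*

**PROOF.** We claim that $v_s-v_{s^*}\asymp S$. The upper bound follows from $i_{ss^*}\le1/\tau$. For the lower bound, some neighbor $y$ of $s$ has $i_{sy}\gtrsim1/\tau$, so $v_s-v_y\gtrsim S$. Lemma 3.2 gives $v_{s^*}-v_y\lesssim S^2$. This proves the claim when $\tau$ exceeds a large constant.

Otherwise the degrees are bounded. Put $h=v_s-v\ge0$. At $x\in X^\circ$, the terms $\phi(h_{x'}-h_x)$ over neighbors $x'$ sum to zero, and each is at least $-h_x^{q-1}$. Hence $h_{x'}\lesssim h_x$. By (G1) and (G2), a path of bounded length in $X^\circ$ joins $s^*$ to $y$. So $h_{s^*}\gtrsim h_y\gtrsim S$, and the claim holds.

The claim, its analogue at $t$, Lemmas 3.2 and 3.3, and $Dr^\alpha\le S$ give (i). Taking $x=t$ gives $V\asymp S+D$. Since $V_M=\max_{x\in M}(v_s-v_x)$ and $\max_{x\in M}|x-s|\asymp\operatorname{diam}M$, (ii) follows. For (iii), the two lemmas give
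$$cD|x-s|^\alpha-CD(|y-s|+r)^\alpha\le v_y-v_x\le CD|x-s|^\alpha,$$
and we take $K$ large. $\square$

A substantial region has diameter $\gtrsim c$, so (ii) contains Theorem 3.6 of [5], with $c^\alpha$ in place of $c$. It also covers arbitrarily small regions and supplies a matching upper bound.

For the local neighborhoods in Theorem 3.1 of [5], the ratio is $\asymp\kappa/(1+\kappa)$. Spikes therefore disappear exactly when $\tau=o(n^{1-d/q})$, which is the threshold that [7] found for random graphs. Part (iii) shows that even when the spikes dominate, the order of the voltages respects distance to a label up to a fixed factor.

### 3.2 In the Plane, p-Voltages Are Nowhere Flat

In this subsection $d=2$. Fix a level $a\in\mathbb R$, on which no constant will depend. Put
$$u=(v-a)/D,\qquad m(z,\rho)=\sup_{B(z,\rho)}|\tilde u|,\qquad \Delta(z)=\operatorname{dist}(z,\partial\Omega\cup\{s,t\}).$$
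Because $\Omega$ is Lipschitz, adjacent vertices are joined by polygonal curves in $\Omega$ of length $O(r)$. By Lemmas 3.1 and 3.2, we can fix $e=Cr^\alpha$ with the following properties.

* **(P1)** If $x,y\in X^\circ$ and $z\in\Omega$, with $y$ and $z$ within $\Lambda r$ of $x$, then $|u_x-u_y|\le e$ and $|u_x-\tilde u(z)|\le e$.
* **(P2)** Each $x\in X^\circ$ is joined to $s$ by a polygonal curve on which $\tilde u\ge u_x-e$, and to $t$ by one on which $\tilde u\le u_x+e$.

In (P2), the path to one label avoids the other because $v_t<v_x<v_s$ by Theorem 3.4.

**LEMMA 3.5.** *For each $\epsilon>0$ there are $\theta\in(0,1/10)$ and $C_\epsilon$ with the following property. Suppose $C_\epsilon r\le h\le\Delta(z)$ and $g:X^\circ(z,h)\to[0,T]$. Suppose $\sum_{y\sim x}\phi(g_x-g_y)\le0$ at every $x\in X^\circ(z,h/2)$ with $g_x>0$. Then $\operatorname{osc}_{B(z,2\theta h)}\tilde g\le\epsilon T$.*

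**PROOF.** Take a cutoff $\eta$ equal to $1$ on $B(z,h/4)$ and supported in $B(z,h/2)$. Multiply the hypothesis by $\eta_x^qg_x$ and sum. With $\bar\eta$ as before,
$$\sum\bar\eta^q|g_x-g_y|^q\le qT\sum(\bar\eta|g_x-g_y|)^{q-1}|\eta_x-\eta_y|.$$
Thus $\mathcal E_{X^\circ(z,h/4)}(g)\lesssim T^q(Dh^\alpha)^{1-q}$ by Hölder's inequality and (2). Now (3) bounds the oscillation by $CT\theta^{1-d/q}$. $\square$

**LEMMA 3.6.** *There is a constant $\theta>0$ such that, if $Cr\le h\le\Delta(z)$, $T\ge10e$ and $|\tilde u(z)|\le T$, then one of the following holds.*

*(A) $|\tilde u|\le6T$ on the closed disc $\bar B(z,\theta h)$.*

*(B) There are polygonal curves $\gamma^\pm\subset B(z,h)$ starting at $z$ such that $\gamma^\pm$ ends at a vertex where $\pm u\ge6T$, and $\pm\tilde u>-4T$ along $\gamma^\pm$.*

**PROOF.** Pick $x_0\in X^\circ(z,r/4)$. Let $A$ be its component in the subgraph induced on $\{x\in X^\circ(z,h):u_x<3T\}$. If $u\le-6T$ somewhere on $A$, then a path in $A$, drawn with straight edges, gives $\gamma^-$ by (P1).

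Otherwise $g=(3T-u)1_A$ takes values in $[0,9T]$. For $x\in A$ and a neighbor $y\in X^\circ(z,h)$, we have $g_x-g_y\le u_y-u_x$. So Lemma 3.5 applies, and with $\epsilon=1/9$ it gives $\operatorname{osc}_{B(z,2\theta h)}\tilde g\le T$.

Also $|g_x-g_y|\le e$ on edges, so $|g_x-\tilde g(x)|\le e$ in this disc. Since $g_{x_0}\ge2T-e$, we get $g>0$ on $X^\circ(z,2\theta h)$. These vertices therefore lie in $A$, and (A) follows by averaging.

Thus either (A) holds or $\gamma^-$ exists. The same argument for $-u$ gives (A) or $\gamma^+$. $\square$

The next step uses the topology of the plane. Edges may cross, but curves that carry different values of $\tilde u$ cannot.

**LEMMA 3.7.** *If $Cr\le\rho\le\Delta(z)/10$, then $m(z,3\rho)\lesssim m(z,\rho)+r^\alpha$.*

**PROOF.** Fix a point $y$ with $|y-z|=2\rho$, and draw the three circles about $y$ of radii $7\rho/4$, $2\rho$ and $9\rho/4$. Let $H$ be the radial segment through $z$ that joins the innermost circle to the outermost. Put $h=\rho/10$ and $T_k=6^k(m(z,\rho)+10e)$.

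On circle $i$ we grow a counterclockwise arc $L_i$ from $H$ to a tip $z_i$. Initially $z_i$ is the point where the circle leaves $B(z,\rho)$. We stop as soon as a tip returns to $\partial B(z,\rho)$. At stage $k$ we maintain $|\tilde u|\le T_k$ on all three arcs.

Apply Lemma 3.6 at the three tips with $T=T_k$, and suppose (B) holds at all of them. By (P2), the ends of the curves $\gamma_i^+$ lie in a connected polygonal set $P\subset\{\tilde u\ge5T\}$. The ends of the $\gamma_i^-$ lie in a connected polygonal set $N\subset\{\tilde u\le-5T\}$. The sets $H,P,N$ are disjoint.

Stop $\gamma_i^+$ when it first meets $P$, and $\gamma_i^-$ when it first meets $N$. The sets $Y_i=L_i\cup\gamma_i^+\cup\gamma_i^-$ are disjoint, because $2h<\rho/4$. The curves $\gamma_i^\pm$ miss $H$. By the bounds on $\tilde u$, the arc $L_i$ misses $P\cup N$, the curve $\gamma_i^+$ misses $N$, and $\gamma_i^-$ misses $P$. Hence $Y_i$ meets each of $H,P,N$ in a single endpoint, and stays connected when these endpoints are removed. This is a plane graph with a $K_{3,3}$ minor, which is impossible.

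So (A) holds at some tip, and we advance that tip by $\theta h$. After a bounded number of stages, $|\tilde u|\lesssim T_0$ on one entire circle. The curves in (P2) from any vertex inside this circle must cross it. Therefore $|\tilde u|\lesssim T_0$ on $B(y,3\rho/2)$. As $y$ varies, these discs and $B(z,\rho)$ cover $B(z,3\rho)$. $\square$

**THEOREM 3.8.** *Let $d=2$ and assume (G1) and (G2). There are constants $\beta,\gamma>0$ such that:*

*(i) $V_{X^\circ(z,\rho)}\gtrsim D\rho^\beta$ for all $z\in\Omega$ and $r^\gamma\le\rho\le1$;*

*(ii) $|\{x\in X:|v_x-a|\le\delta D\}|\lesssim(\delta+r)^\gamma\,n$ for all $a\in\mathbb R$ and $\delta\ge0$.*

**PROOF.** By Theorem 3.4(iii), there are two fixed points of $\Omega\setminus\{s,t\}$ at which the values of $\tilde u$ differ by $\gtrsim1$. So $|\tilde u|\gtrsim1$ at one of them.

Since $\Omega$ is Lipschitz, any $z\in\Omega\setminus\{s,t\}$ is joined to that point by a Harnack chain $z=z_0,\dots,z_k$. This means that $|z_{j+1}-z_j|\le\Delta(z_j)/10$, $\Delta(z_j)\gtrsim\Delta(z)$, and $k\lesssim1+\log_+(1/\Delta(z))$. Each disc $B(z_{j+1},\Delta(z_{j+1})/10)$ lies in $B(z_j,3\Delta(z_j)/10)$.

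We use Lemma 3.7 to enlarge $B(z,\rho)$ to radius $\Delta(z)/10$, and then to move along the chain. This takes $O(1+\log(1/\rho))$ steps. Hence, for some constant $\beta\ge1$,
$$m(z,\rho)+r^\alpha\gtrsim\rho^\beta\qquad\text{if }Cr\le\rho\le\min(1,\Delta(z)/10).\tag{5}$$

(i) The disc $B(z,\rho/2)$ contains a disc of radius $c\rho$ to which (5) applies. Take $a$ to be the voltage of a vertex in $X^\circ(z,\rho)$. Then $D|\tilde u|\le V_{X^\circ(z,\rho)}$ on that smaller disc. If $\gamma\le\alpha/(2\beta)$, the term $r^\alpha$ is absorbed.

(ii) Put $Z=\{|\tilde u|\le\delta+e\}$ and $\rho_1=C(\delta+r^\alpha)^{1/\beta}$ with $C$ large. We may assume that $\rho_1$ is small. For $\rho_1\le\rho\le\min(1,\Delta(z)/10)$, (5) gives $m:=m(z,\rho)\ge4(\delta+e)$. Lemma 3.7 then gives $|u|\lesssim m$ on $X^\circ(z,2\rho)$.

Choose $z'\in\bar B(z,\rho)$ with $|\tilde u(z')|=m$, and apply Lemma 3.5 to $u+Cm$ on $B(z',\rho)$. It shows that $|\tilde u|\ge m/2$ on $B(z',c\rho)$. So $B(z,2\rho)$ contains a disc of radius $c\rho$ that misses $Z$.

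Now consider squares in $\Omega$ with side between $4\rho_1$ and $\sqrt{\rho_1}$ on which $\Delta\ge3\sqrt{\rho_1}$. For a constant integer $k$, each of them has one of its $k^2$ equal subsquares disjoint from $Z$. Start with a grid of side $\sqrt{\rho_1}$ and subdivide $j\asymp\log(1/\rho_1)$ times. Then
$$\operatorname{area}(Z)\lesssim\sqrt{\rho_1}+(1-k^{-2})^j\lesssim\rho_1^{\,c}.$$
If $x\in X^\circ$ has $|u_x|\le\delta$, then $\Omega\cap B(x,r/4)\subset Z$. By (G2), there are $\lesssim\tau r^{-2}\operatorname{area}(Z)$ such vertices. Decreasing $\gamma$ if necessary proves (ii). $\square$

When $\kappa\lesssim1$ we have $D\asymp V$. Part (ii) is then a margin condition: the fraction of vertices with $|v_C-1/2|\le\delta$ is $O((\delta+r)^\gamma)$.

### 3.3 In Higher Dimensions, p-Voltages Can Be Flat

Now let $d\ge3$, so that $q>3$. We construct a continuum voltage and current that vanish outside a tube, and then find a density that produces them. Constants in this subsection may depend on the construction. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

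**DEFINITION 3.9.** *A continuous function $u\in W^{1,q}$ and a vector field $J\in L^p$ form an **admissible pair** if $(\nabla u,J)$ is continuous on an open set of full measure and, for some $L$,*
$$|\nabla u|^q+|J|^p\le L\,\nabla u\cdot J\quad\text{a.e.}\tag{6}$$

Admissibility is preserved when $u$ and $J$ are multiplied by separate positive constants. It is also preserved by the change of variables
$$(u,J)\mapsto\big(u\circ\Phi,\ |\det\Phi'|\,(\Phi')^{-1}J\circ\Phi\big),\tag{7}$$
if $\Phi$ is bi-Lipschitz and smooth on an open set of full measure. This transformation preserves $\int J\cdot\nabla\zeta$ when the test function $\zeta$ is replaced by $\zeta\circ\Phi$.

**LEMMA 3.10.** *There is an admissible pair on $\mathbb T^2\times(0,\infty)$, with coordinates $(x,y,z)$, that vanishes for large $z$, is symmetric under the reflection $y\mapsto-y$, and has $\operatorname{div}J=0$. On $z=0$, it satisfies $u=\cos x$ and $J_3=-\cos x$.*

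**PROOF.** *Switching modes.* For functions $A_1,A_2,F_1,F_2$ of $z$, set
$$u=A_1\cos x+A_2\cos2y,\qquad J=\big(F_1'\sin x,\ \tfrac12F_2'\sin2y,\ -F_1\cos x-F_2\cos2y\big).$$
Then $\operatorname{div}J=0$ always. If only the first mode is present,
$$\nabla u\cdot J=-A_1F_1'\sin^2x-A_1'F_1\cos^2x.$$
This is positive when $A_1,F_1$ are positive with negative derivatives. The same holds for the second mode alone.

Start with $A_1=e^{-2z}$, $F_1=2e^{-2z}$ and $A_2=F_2=e^{-z}$. Then $J=\operatorname{diag}(4,\frac14,1)\nabla u$. The critical points of $u$ are given by $\sin x=0$, $\cos2y=-\cos x$ and $z=\log2$. The Hessian there is $\pm\operatorname{diag}(-\frac14,2,\frac12)$, so they are nondegenerate.

Fix a large $Z$ and work on the cell $-Z\le z\le Z+1$. With fixed smooth cutoffs, switch $A_2,F_2$ on over $[-Z,-Z+1]$, and switch $A_1,F_1$ off over $[Z-1,Z]$. On these slabs the altered mode is $O(e^{-Z})$ relative to the other, so $\nabla u\cdot J$ stays positive.

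Next choose $\lambda\in(0,1/2)$ small. Alter $A_2,F_2$ on $[Z,Z+1]$, keeping them positive with negative derivatives, so that
$$A_2(Z+1)=\lambda A_1(-Z),\qquad F_2(Z+1)=(2\lambda)^{q-1}F_1(-Z).\tag{8}$$
By compactness, (6) holds outside any neighborhood of the critical points.

*Repairing the critical points.* In a coordinate $\xi$ centered at a critical point, $|\nabla u|\asymp|J|\asymp|\xi|$ and $\nabla u\cdot J\asymp|\xi|^2$. Let
$$\mu=\frac{q-3}{2q-5}>0.$$
Apply (7) with a radial homeomorphism $\Phi$ that equals $|\xi|^{\mu-1}\xi$ near $0$, is the identity outside a small ball, and is a diffeomorphism off $0$. Near $0$, the new pair satisfies
$$|\nabla u|\asymp|\xi|^{2\mu-1},\qquad|J|\asymp|\xi|^{3\mu-2},\qquad\nabla u\cdot J\asymp|\xi|^{5\mu-3}.$$
Since $q(2\mu-1)=p(3\mu-2)=5\mu-3>-3$, it is admissible. The integral of $|J|$ over $|\xi|=\epsilon$ is $O(\epsilon^{3\mu})$, so $J$ remains divergence-free across $0$. Using the same $\Phi$ at all critical points preserves the reflection symmetries in $x$ and $y$.

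*Stacking cells.* Obtain each further cell from the preceding one by
$$(u,J)\mapsto\big(\lambda u,\ (2\lambda)^{q-1}(J_2,J_1,J_3)\big)(2y,2x,2z+\text{const}).$$
This halves the thickness, preserves $\operatorname{div}J=0$, and multiplies both sides of (6) by $(2\lambda)^q<1$. By (8), $u$ and $J_3$ agree across each interface. The cells accumulate at a finite height, and both $u$ and the interface values of $J_3$ tend to zero uniformly. Extending by zero therefore gives an admissible pair with $\operatorname{div}J=0$. Finally, translate in $z$ and normalize $u$ and $J$. $\square$

**LEMMA 3.11.** *Let $W\subset\Omega$ be open and connected, with $s,t\in W$. There is an admissible pair, compactly supported in $W$, with $u(s)=-u(t)>0$ and*
$$\int J\cdot\nabla\zeta=\zeta(s)-\zeta(t)\qquad\text{for all }\zeta\in W^{1,q}(\Omega).\tag{9}$$

**PROOF.** We first work in $\mathbb T\times\mathbb R^{d-1}$, with poles at $(0,0)$ and $(\pi,0)$. Let $Q=[0,\pi]^{d-2}$. Choose a bi-Lipschitz map $\omega_+$ from $Q$ onto a closed hemisphere of $S^{d-2}$, smooth on an open set of full measure. Let $\omega_-$ be its reflection in the equator. We define a pair on $\mathbb T\times Q\times(0,\infty)$ and transfer it by the two charts
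$$\Theta_\pm(x,y,z)=(x,z\,\omega_\pm(y)).$$
The charts agree for $y\in\partial Q$, so the transferred function is continuous across the seam.

With $\xi=e^{-z+ix}$, define
$$U+i\Psi=\log\frac{1+\xi}{1-\xi},\qquad u=\int_0^U(\cosh b)^{-\alpha}\,db,\qquad\psi=\int_0^\Psi(\cos b)^{d-2}\,db,$$
and put $J=(\partial_z\psi,0,-\partial_x\psi)$. This field is divergence-free. By the Cauchy–Riemann equations, $J=(\cos\Psi)^{d-2}\nabla U$, which is a positive multiple of $\nabla u$.

Let $\varrho$ be the distance from $(x,z)$ to the nearer pole. For bounded $z$,
$$|\nabla U|=\frac{2|\xi|}{|1-\xi^2|}\asymp\frac1\varrho,\qquad\cosh U=\frac{1+|\xi|^2}{|1-\xi^2|}\asymp\frac1\varrho,\qquad\cos\Psi=\frac{1-|\xi|^2}{|1-\xi^2|}\asymp\frac z\varrho.$$
The charts have Jacobian $\asymp z^{d-2}$ and send $\partial_x,\partial_z$ to the unit axial and radial vectors. So the transferred fields are still parallel, with $|\nabla u|\asymp\varrho^{\alpha-1}$ and $|J|\asymp\varrho^{1-d}$. Since $(\alpha-1)(q-1)=1-d$ and $(d-1)p<d$, the transferred pair is admissible for bounded $z$. At the poles, $u=\pm\int_0^\infty(\cosh b)^{-\alpha}db$.

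As $z\downarrow0$, $\psi$ tends to a constant $\psi_0>0$ for $0<x<\pi$, and to $-\psi_0$ for $-\pi<x<0$. Thus, for smooth $\zeta$, integration by parts gives the boundary term $4\psi_0|Q|\,(\zeta(0,0)-\zeta(\pi,0))$ at $z=0$.

For large $z$, we have $u=2e^{-z}\cos x+O(e^{-3z})$ and $\psi=2e^{-z}\sin x+O(e^{-3z})$, including first derivatives. Cut off both remainders on a distant unit slab. This keeps $\nabla u\cdot J>0$.

Beyond that slab, attach the pair of Lemma 3.10 in the variables $(x,y_1,z)$, with constants chosen so that $u$ and the normal current match. By the reflection symmetry, no current crosses $\partial Q$. The result is an admissible pair supported in a solid ring $\mathbb T\times\bar B$.

Embed a slightly larger ring smoothly in a ball in $W$. Then move the two poles to $s$ and $t$ by a compactly supported diffeomorphism of $W$, which exists because $W$ is connected and $d\ge2$. Transfer the pair by (7) and normalize $J$. This gives (9) for smooth $\zeta$, and then for all $\zeta\in W^{1,q}(\Omega)$ by density. $\square$

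A sampling density supplies only a scalar weight. We must therefore make the current parallel to the gradient.

**LEMMA 3.12.** *There are $u\in W^{1,q}(\Omega)$, compactly supported in $W$ with $u(s)=-u(t)>0$, and a measurable function $a$ bounded between positive constants, such that $J=a|\nabla u|^{q-2}\nabla u$ satisfies (9).*

**PROOF.** *Laminates.* For a large $A$, define the closed set
$$\mathcal K=\{(P,a|P|^{q-2}P):P\in\mathbb R^d,\ A^{-1}\le a\le A\}.$$
Let $\mathcal U$ consist of the pairs
$$P=j\Big(\frac\theta{\sigma_1}+\frac{1-\theta}{\sigma_2}\Big)e_1+ke_2,\qquad J=je_1+k\big(\theta\sigma_1+(1-\theta)\sigma_2\big)e_2.\tag{10}$$
Here $e_1,e_2$ are orthonormal, $j,k>0$, $0<\sigma_1<\sigma_2$ and $0<\theta<1$. We also require $A^{-1}<\sigma_i|P_i|^{2-q}<A$ for $P_i=(j/\sigma_i)e_1+ke_2$.

As $\theta$ varies, (10) traces an open segment in $\mathcal U$. Its ends lie in $\mathcal K$, and its direction has the form $(c_1e_1,c_2e_2)$. Along it $P\cdot J$ is affine. By convexity, $|P|^q+|J|^p\le L'P\cdot J$ on $\mathcal U$ for some $L'$ depending on $A$.

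The set $\mathcal U$ is open. Indeed, the arithmetic mean of $\sigma_1,\sigma_2$ exceeds the harmonic mean, so $P$ and $J$ are linearly independent. For a nearby pair, choose a nearby frame in its span and read off $j,k$. Then solve for $\sigma_1,\sigma_2$ with $\theta$ fixed. The relevant Jacobian is $\theta(1-\theta)(\sigma_2^{-2}-\sigma_1^{-2})\ne0$.

For large $A$, every value $(P,J)$ allowed by (6) lies in $\mathcal K\cup\mathcal U$. If $P=0$, then $J=0$. Otherwise the scaling $(P,J)\mapsto(bP,b^{q-1}J)$ reduces us to $|P|=1$. Then $|J|\asymp1$, and the angle between $P$ and $J$ is at most $\pi/2-c$. If this angle is zero, the pair is in $\mathcal K$.

If not, choose a frame in their span with $e_1+e_2$ along their bisector and $P$ nearer to $e_1$. All four components are positive and $\asymp1$, and
$$h:=\frac{J\cdot e_1}{P\cdot e_1}<m:=\frac{J\cdot e_2}{P\cdot e_2}.$$
Then (10) holds with $\theta=1/2$ and $\sigma_{1,2}=m\mp\sqrt{m^2-mh}\asymp1$.

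*A compact space of pairs.* Take $(u,J)$ from Lemma 3.11. Let $O\subset W\setminus\{s,t\}$ be the largest open set on which $(\nabla u,J)$ is continuous with values in $\mathcal U$. Almost everywhere off $O$, the pair lies in $\mathcal K$.

Let $\mathcal X_0$ be the set of pairs $(\nabla u+\nabla\varphi,J+H)$ that take values in $\mathcal U$ on $O$, where $\varphi,H$ are smooth and compactly supported in $O$ and $\operatorname{div}H=0$. By (9),
$$\int(\nabla u+\nabla\varphi)\cdot(J+H)=\int\nabla u\cdot J.$$
So $\mathcal X_0$ is bounded in $L^q\times L^p$, and its weak closure $\mathcal X$ is compact and metrizable. The inclusion $\mathcal X\to L^1$ is a pointwise limit of continuous maps, namely mollifications. By Baire's theorem it has a point of continuity $w^*$.

*Oscillation.* We claim that each $w\in\mathcal X_0$ is a weak limit of elements of $\mathcal X_0$ whose distance to $\mathcal K$ tends to zero in measure.

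Fix $\epsilon>0$ and $z_0\in O$. On a segment (10) through $w(z_0)$, choose a compact subsegment with $w(z_0)$ in its interior and with ends within $\epsilon$ of $\mathcal K$. Choose a smooth periodic $g$ such that $w(z_0)+g'\cdot(c_1e_1,c_2e_2)$ stays on this subsegment, and is at its ends for all but a fraction $\epsilon$ of the period.

For a cutoff $0\le\chi\le1$ in a small ball about $z_0$, set
$$\Xi=N^{-1}\chi\,g(Ne_1\cdot z),\qquad\varphi=c_1\Xi,\qquad H=c_2\big((\partial_{e_1}\Xi)e_2-(\partial_{e_2}\Xi)e_1\big).$$
Then $\operatorname{div}H=0$ and $(\nabla\varphi,H)=\chi\,g'(Ne_1\cdot z)(c_1e_1,c_2e_2)+O(1/N)$, which tends weakly to zero. If the ball is small and $N$ is large, the perturbed pair stays in $\mathcal U$. With $\chi=1$ on most of the ball, it is within $2\epsilon$ of $\mathcal K$ outside a fraction $3\epsilon$ of the ball. By Vitali's theorem, finitely many disjoint such balls cover $O$ up to measure $\epsilon$. This proves the claim.

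A diagonal sequence of such pairs converges weakly to $w^*$, and hence in $L^1$. Therefore $w^*\in\mathcal K$ a.e. By Morrey's inequality, the corresponding functions $\varphi$ converge uniformly along a subsequence. So $w^*=(\nabla u^*,J^*)$ with $u^*=u$ off $O$. Identity (9) passes to the weak limit, and $u^*$ is the required function. $\square$

**THEOREM 3.13.** *Let $d\ge3$, and let $W\subset\Omega$ be any connected open set containing $s$ and $t$. There is a measurable $f_0$ on $W$, bounded between positive constants, with the following property.*

*Let $f$ be any probability density on $\Omega$ that is bounded between positive constants and proportional to $f_0$ on $W$. Let $X$ consist of $s$, $t$ and $n-2$ independent samples from $f$. Join points at distance at most $r_n$, where $nr_n^d/\log n\to\infty$ and $nr_n^q\to0$. Then, almost surely, (G1) and (G2) hold for large $n$ with a fixed $\Lambda$, $\kappa\to0$, and*
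$$\max_{x\in X\setminus W}\big|v_C(x)-\tfrac12\big|\longrightarrow0.$$
*There are also smooth densities $f_k$, with positive upper and lower bounds independent of $k$, for which the limit superior of this maximum is almost surely at most $1/k$.*

**PROOF.** Take $u,a$ from Lemma 3.12 and put $f_0=\sqrt a$. Since $\nabla u=0$ off $W$, the field $f^2|\nabla u|^{q-2}\nabla u$ is a constant multiple of $J$. By (9) and convexity,
$$w_f=\frac12+\frac{u}{2u(s)}$$
is the unique minimizer of $\int f^2|\nabla w|^q$ subject to $w(s)=1$ and $w(t)=0$. It equals $1/2$ off $W$. Lemma A.2 now gives the first assertion.

For the second, extend $f$ by a positive constant, mollify, and normalize. This gives smooth $f_k\to f$ a.e., with common bounds. The minimizers $w_{f_k}$ are bounded in $W^{1,q}$, so they are precompact in the uniform norm. By Egorov's theorem and weak lower semicontinuity, every limit point minimizes the problem for $f$. Thus $w_{f_k}\to w_f$ uniformly. Pass to a subsequence and apply Lemma A.2 to each $f_k$. $\square$

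The tube $W$ can have arbitrarily small volume and arbitrarily small probability, and the degrees can be polylogarithmic. Outside $W$ the density is arbitrary within the stated bounds, so the limiting voltages ignore whatever cluster structure lies there. In particular, both parts of Theorem 3.8 fail for $d\ge3$.

## 4. CONCLUSION

The voltage drop across a region containing a label is determined, up to constants, by the diameter of the region and the parameter $\kappa$. Away from the labels, the geometric assumptions prevent flatness exactly when $d=2$.

Two questions remain. Our planar exponents are not explicit. Also, the density that gives an exactly flat limit is only measurable, while our smooth densities give limits that are flat to any prescribed accuracy. We do not decide whether one smooth density can give an exactly flat limit. That is a form of the unique continuation problem for the $q$-Laplacian [17].

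## APPENDIX

## A. PASSING BETWEEN THE GRAPH AND THE CONTINUUM

Fix a smooth function $k$ with $1_{B(0,1/4)}\le k\le1_{B(0,1/2)}$. For $z\in\Omega$, define
$$\tilde g(z)=\sum_{y\in X^\circ}\omega_y(z)g_y,\qquad\omega_y(z)=\frac{k((z-y)/r)}{\sum_{y'\in X^\circ}k((z-y')/r)}.$$

**LEMMA A.1.** *This smoothing has the properties stated in Section 2, including (3).*

**PROOF.** By (G2), $\omega_y\le1/\tau$ and $|\nabla\omega_y|\lesssim1/(\tau r)$. Since $\sum_y\nabla\omega_y=0$, we may subtract from $g$ its mean over the clique $X^\circ(z,r/2)$. Jensen's inequality then gives
$$|\nabla\tilde g(z)|^q\lesssim r^{-q}\tau^{-2}\mathcal E_{X^\circ(z,r/2)}(g).$$
Integrating over any $U\subset\Omega$ with $r$-neighborhood $U'$, we get $\int_U|\nabla\tilde g|^q\lesssim D^{q-1}\mathcal E_{X^\circ\cap U'}(g)$.

Morrey's inequality states that $(\operatorname{osc}_U\tilde g)^q\lesssim\rho^{q-d}\int_U|\nabla\tilde g|^q$ on balls and on annuli of fixed proportions. For $U=\Omega\cap B(z,\rho)$ in a Lipschitz domain, it holds with the integral taken over $\Omega\cap B(z,C\rho)$. Since $q-d=\alpha(q-1)$, (3) follows. $\square$

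The next lemma is the convergence theorem of [7] in the form we need. We prove it because [7] assumes a continuous density.

**LEMMA A.2.** *Let $f$ be a measurable density on $\Omega$ bounded between positive constants, and sample the graphs as in Theorem 3.13. Almost surely, (G1) and (G2) hold for large $n$, with $\tau\asymp nr^d$ and with $\Lambda$ depending only on $\Omega$ and the bounds on $f$. Moreover, $\max_X|v_C-w_f|\to0$, where $w_f$ minimizes $\int f^2|\nabla w|^q$ subject to $w(s)=1$ and $w(t)=0$.*

**PROOF.** For $\vartheta\in\{1,\frac12,\frac13,\dots\}$, tile space by cubes of side $\vartheta r$. On each cube, let $\hat f_n$ be the number of samples divided by $n(\vartheta r)^d$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely $\hat f_n$ differs uniformly by $o(1)$ from the cube averages of $f1_\Omega$. Hence $\hat f_n\to f1_\Omega$ boundedly and almost everywhere.

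For a small fixed $\vartheta$, each set $\Omega\cap B(z,r/4)$ with $z\in\Omega$ contains a whole cube. This gives (G2). Property (G1) holds by construction, and $\kappa\to0$.

By Lemma 3.2 and Theorem 3.4, $|v_C(x)-v_C(y)|\lesssim|x-y|^\alpha+\kappa$ for all vertices, including the labels. By the Arzelà–Ascoli argument, any subsequence has a further subsequence converging uniformly to a continuous $w$ with $w(s)=1$ and $w(t)=0$. Put
$$\mathcal F_n=\frac{2\,\mathcal E_X}{n^2r^{d+q}},\qquad\mathcal F(g)=\int_{|h|\le1}\int_\Omega f^2|h\cdot\nabla g|^q\,dz\,dh.$$
The functional $\mathcal F$ is a constant multiple of $\int f^2|\nabla g|^q$.

Let $w_n$ be the average of $v_C$ over the samples in each cube. For $\Omega'\Subset\Omega$ and large $n$, Jensen's inequality on pairs of cubes gives
$$\mathcal F_n(v_C)\ge\sum_{\substack{h\in\vartheta\mathbb Z^d\\|h|\le1-\vartheta\sqrt d}}\vartheta^d\int_{\Omega'}\hat f_n(z)\hat f_n(z+rh)\left|\frac{w_n(z+rh)-w_n(z)}r\right|^qdz.\tag{11}$$
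The weights converge to $f^2$ boundedly and in measure, by continuity of translation in $L^1$. They are bounded below on $\Omega'$.

For $g\in C^\infty(\mathbb R^d)$, count pairs of cubes in the same way, now with $|h|\le1+\vartheta\sqrt d$. On such a pair, $|g(x)-g(y)|/r\le|h\cdot\nabla g(z)|+O(\vartheta)+o(1)$. The edges at the labels contribute $O(1/n)$. Letting $\vartheta\to0$ gives $\limsup\mathcal F_n(g)\le\mathcal F(g)$.

By minimality, $\mathcal F_n(v_C)$ is therefore bounded. So the difference quotients in (11) are bounded in $L^q(\Omega')$, and they converge weakly to $h\cdot\nabla w$. Apply weak lower semicontinuity, and then let $\vartheta\to0$ and $\Omega'\uparrow\Omega$. We obtain $w\in W^{1,q}(\Omega)$ and
$$\mathcal F(w)\le\liminf\mathcal F_n(v_C)\le\mathcal F(g)$$
for every smooth $g$ with $g(s)=1$ and $g(t)=0$. Since $q>d$, these functions are dense in the constraint set. Hence $w=w_f$, and the whole sequence converges. $\square$
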